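# The number of design speeds needed for robust ship hulls based on Michell's wave resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust hull minimizes the expected water resistance of a ship whose speed is random. We ask how much is lost when it is replaced by a hull optimized for $N$ speeds, the speeds (in a fixed compact range) and their weights being chosen in the best way. The resistance is based on Michell's formula, and the volume and the support of the hull are given. Let the speed be distributed on an interval, with a density bounded away from zero. If the support meets the water surface at a right angle and the robust hull has a nonzero entrance angle there, the least loss is $\exp(-(\omega+o(1))N)$. The constant $\omega$ is explicit and depends only on the ratio of the extreme speeds. The entrance angle is nonzero for large viscous drag coefficients and, when the sign of the hull function is not constrained, for all but a discrete set of them. For a submerged support, the least loss is $\exp(-\Theta(N\log N))$.

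**Keywords:** Michell's wave resistance, robust design, multipoint optimization, lower bounds, optimal quadrature, Zolotarev numbers.

**Mathematics Subject Classification:** 49K40, 49J55, 65D32, 76B20.

## 1. Introduction

A hull which is tuned to one speed may behave poorly at another one. The usual remedy is to minimize a weighted sum of the resistances at a few design speeds. This paper determines how many of them are needed in a model based on Michell's formula [10].

In [6], Dambrine, Pierre and Rousseaux minimized the sum of Michell's wave resistance and of a viscous resistance, for a given speed, volume and support. They showed that the optimal hull is unique and depends continuously on the speed. The support was then optimized in [4, 5]. In [13], Zerrouq and Pierre let the speed be random and minimized the expected resistance. They computed this robust hull with the trapezoidal rule in the Kelvin wave number, and they compared it with a hull designed for a single mean value. The latter was clearly worse for one distribution and almost as good for another. Both computations replace the true distribution by one with finitely many atoms, and our aim is to find the limit of all such replacements.

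For airfoils described by finitely many parameters, Drela [7] and Li, Huyse and Padula [9] argued that the number of design points must grow with the number of parameters. Upper bounds for the effect of a change of distribution are classical in stochastic programming [12]. We know of no earlier lower bound for Michell's model. A lower bound on the quadrature error would not suffice, since a poor approximation of a functional can still have the right minimizer.

The problems are stated in Section 2. The support is fixed throughout, and the design speeds stay in an arbitrary but fixed compact range. We treat both the problem of [13], where the sign of the hull function is free, and the problem where it is nonnegative.

In Section 3, we assume that the support meets the surface at a right angle, along a $C^2$ arc, and that the robust hull has a nonzero entrance angle there. The last condition holds if the drag coefficient is large. Without the sign constraint, it fails for at most a discrete set of drag coefficients. We prove that the loss caused by designing for a wrong distribution is $\mathbf d^{2+o(1)}$, where $\mathbf d$ is the uniform distance between the Laplace transforms of the two distributions. The lower bound comes from the stem: there, the wave term of the Euler–Lagrange equation has a self-similar singularity from which the Laplace transform can be recovered. Corners are used in a similar spirit in inverse scattering [2].

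In Section 4, we deduce under the same assumptions the least loss $E_N$ which can be reached with $N$ speeds. If the speed is distributed on $[V_{\min},V_{\max}]$ with a density bounded away from zero, then

$$E_N=e^{-(\omega+o(1))N},\qquad \omega=\frac{4\pi\,\mathbf K(k)}{\mathbf K(\sqrt{1-k^2})},\qquad k=\frac{V_{\min}^2}{V_{\max}^2}, \tag{1.1}$$

where $\mathbf K(k)=\int_0^{\pi/2}(1-k^2\sin^2\theta)^{-1/2}d\theta$. For a smooth positive density, the trapezoidal rule loses $N^{-4+o(1)}$. This section uses classical tools of approximation theory, namely optimal quadrature for bounded analytic functions [3, 11] and a theorem of Zolotarev.

In Section 5, we keep the assumption on the density and drop those on the stem. We show that $E_N\ge e^{-CN\log N}$ for every support and every drag coefficient, and that this order is attained by submerged supports.

## 2. The optimal design problems

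### 2.1. The robust hull

We use the setting of [13, Section 3.1]. The support $D$ is a bounded, connected, Lipschitz open subset of $\Pi=\{(x,z):z>0\}$, where $z$ is the depth. The set $\partial D\cap\{z=0\}$ is a segment, possibly empty, and $\Gamma_0$ is the complement in $\partial D$ of its relative interior. Half of the hull is the graph of a function in

$$H=\{u\in H^1(D): u=0\text{ on }\Gamma_0\},\qquad \langle u,w\rangle=\int_D\nabla u\cdot\nabla w,\qquad \|u\|^2=\langle u,u\rangle .$$

Extended by zero, such a function belongs to $H^1(\Pi)$.

A speed $V$ is described by its Kelvin wave number $\alpha=g/V^2$, where $g$ is the gravity. We set

$$T_u(\xi,\alpha)=\int_D u\,e^{-i\xi x-\xi^2z/\alpha}\,dxdz,\qquad J_{wave}(u,\alpha)=\frac8\pi\int_\alpha^\infty|T_u(\xi,\alpha)|^2\frac{\xi^4\,d\xi}{\sqrt{\xi^2-\alpha^2}} .$$

This is [13, (3.5)] with $\xi=\lambda\alpha$. If $\rho$ is the density of water and $C_F>0$ is the viscous drag coefficient, the total resistance is

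$$R_{total}(u,\alpha)=\frac{\rho gC_F}{2\alpha}\Big(2|D|+\|u\|^2+\frac1{C_F}J_{wave}(u,\alpha)\Big).$$

Let the Kelvin wave number be a random variable $\nu$ whose law $\mathbb P_\nu$ has compact support in $(0,\infty)$. Let $\mu$ be the probability measure proportional to $\alpha^{-1}d\mathbb P_\nu(\alpha)$. Up to a positive factor and an additive constant, the expected resistance is

$$\mathcal J_\mu(u)=\|u\|^2+\frac1{C_F}\int J_{wave}(u,\alpha)\,d\mu(\alpha).$$

The weighted costs of [13] have the same form. From now on we work with $\mu$.

Given a half volume $\mathcal V>0$, the admissible set $\mathcal A$ is either

$$\Big\{u\in H:\int_Du=\mathcal V\Big\}\quad\text{(free case)}\qquad\text{or}\qquad\Big\{u\in H:\int_Du=\mathcal V,\ u\ge0\Big\}\quad\text{(constrained case)}.$$

Our statements cover both cases unless we say otherwise. The *robust hull* $u_\mu$ is the minimizer of $\mathcal J_\mu$ on $\mathcal A$. It exists and is unique, because $\mathcal A$ is closed and convex and $\mathcal J_\mu$ is the square of an equivalent Hilbert norm on $H$ (see Lemma 3.1).

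### 2.2. Design with finitely many speeds

We fix a compact interval $I=[\alpha_-,\alpha_+]\subset(0,\infty)$ which contains the support of $\mu$. Let $\mathcal P$ be the set of probability measures on $I$, and let $\mathcal P_N$ consist of those which are supported by at most $N$ points. A designer who uses $\sigma\in\mathcal P$ in place of $\mu$ obtains the hull $u_\sigma$. The *loss*, and the least loss with $N$ speeds, are

$$\mathcal R(\sigma)=\mathcal J_\mu(u_\sigma)-\mathcal J_\mu(u_\mu),\qquad E_N=\inf_{\sigma\in\mathcal P_N}\mathcal R(\sigma).$$

We shall compare the loss with the distance

$$\mathbf d(\mu,\sigma)=\sup_{t\ge0}\Big|\int e^{-t\alpha}\,d(\mu-\sigma)(\alpha)\Big|\in[0,1].$$

Two assumptions will be used in some of the statements.

**(S)** *Vertical stem.* There are $r_0>0$ and $\psi\in C^2([0,r_0])$ with $\psi(0)=\psi'(0)=0$ such that $D$ coincides in $(-r_0,r_0)^2$ with $\{z>0,\ x>\psi(z)\}$.

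**(P)** *Positive density.* The support of $\mu$ is an interval $[\nu_{\min},\nu_{\max}]$ of positive length, on which $\mu$ has a density bounded away from zero.

After a translation, the rectangle and the half-ellipse used in [13] satisfy (S). The two distributions used there satisfy (P).

The letters $c,C$ denote positive constants. They may depend on $D,\mathcal V,C_F,I,\mu$ and on the parameters $\delta,K$ of a statement, but never on $\sigma$ or $N$.

## 3. Dependence of the hull on the distribution

### 3.1. Complex wave numbers and the upper bound

Let $\mathbb C_+=\{\operatorname{Re}\alpha>0\}$. For $u,w\in H$, $\alpha>0$ and $(x,z)\in\Pi$, we define

$$W_\alpha u(x,z)=\frac4\pi\sum_\pm\int_\alpha^\infty T_u(\pm\xi,\alpha)\,e^{\pm i\xi x-\xi^2z/\alpha}\frac{\xi^4\,d\xi}{\sqrt{\xi^2-\alpha^2}},\qquad b_\alpha(u,w)=\int_Dw\,W_\alpha u. \tag{3.1}$$

**Lemma 3.1.** *The functions $W_\alpha u(x,z)$ and $b_\alpha(u,w)$ extend holomorphically to $\alpha\in\mathbb C_+$. For $\alpha$ in a compact set $K\subset\mathbb C_+$, for $(x,z)$ in a bounded subset of $\Pi$ and for $j\ge0$, we have*

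$$|\nabla^jW_\alpha u(x,z)|\le C_j\,z^{-j-1/2}\|u\|,\qquad \|W_\alpha u\|_{L^{5/2}(D)}\le C\|u\|. \tag{3.2}$$

*For real $\alpha$, the form $b_\alpha$ is symmetric and $b_\alpha(u,u)=J_{wave}(u,\alpha)$.*

*Proof.* Choose $M\ge1$ with $K\subset\{|\alpha|<M/2\}$. In (3.1), we integrate along the segment $[\alpha,M]$ and then along $[M,\infty)$. The square root is read as $\sqrt{\xi-\alpha}\sqrt{\xi+\alpha}$, with principal values.

On the segment, the substitution $\xi=\alpha+s(M-\alpha)$ turns $d\xi/\sqrt{\xi-\alpha}$ into $\sqrt{M-\alpha}\,ds/\sqrt s$. This part is therefore holomorphic in $\alpha$, and each of its derivatives in $(x,z)$ is $O(\|u\|)$ on bounded sets.

Let $\hat u(\xi,z)$ be the Fourier transform of $u$ in $x$, and let $A(\xi)=\sup_z|\hat u(\xi,z)|$. We have $A(\xi)^2\le2\|\hat u(\xi,\cdot)\|_{L^2}\|\partial_z\hat u(\xi,\cdot)\|_{L^2}$, and $\operatorname{Re}(1/\alpha)\ge c$ on $K$. Hence

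$$\int_{\mathbb R}|\xi|A(\xi)^2d\xi\le C\|u\|^2,\qquad |T_u(\xi,\alpha)|\le C\xi^{-2}A(\xi)\quad(\xi\in\mathbb R\setminus\{0\}). \tag{3.3}$$

The remaining part of $W_\alpha u(\cdot,z)$ is thus the Fourier integral of a function which is supported in $\{|\xi|\ge M\}$ and bounded by $C|\xi|A(\xi)e^{-c\xi^2z}$. It is holomorphic in $\alpha$. Each derivative in $(x,z)$ costs at most a factor $C\xi^2$, so the Cauchy–Schwarz inequality gives the first bound in (3.2).

By Plancherel's theorem, the squared $L^2(dx)$ norm of this part is at most $Cz^{-1/2}\|u\|^2$. The integral in $x$ of its modulus to the power $5/2$ is then at most $Cz^{-3/4}\|u\|^{5/2}$. This gives the second bound.

Finally, $z^{-1/2}w$ is integrable on $D$, since $w\in L^3(D)$. So $b_\alpha(u,w)$ is holomorphic, and the last claim follows from Fubini's theorem. □

For $\sigma\in\mathcal P$, we write

$$a_\sigma(u,w)=\langle u,w\rangle+\frac1{C_F}\int b_\alpha(u,w)\,d\sigma(\alpha).$$

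These forms are uniformly bounded on $H$, and $\mathcal J_\sigma(u)=a_\sigma(u,u)$. Comparison with a fixed element of $\mathcal A$ gives $\|u_\sigma\|^2\le\mathcal J_\sigma(u_\sigma)\le C$.

**Lemma 3.2.** *For each $\delta\in(0,1)$ there is a compact set $K\subset\mathbb C_+$ such that, for all $\sigma\in\mathcal P$ and all $f$ holomorphic in $\mathbb C_+$,*

$$\Big|\int f\,d(\mu-\sigma)\Big|\le C\,\mathbf d(\mu,\sigma)^{1-\delta}\max_K|f| .$$

*Proof.* The function $\zeta=(\alpha-1)/(\alpha+1)$ maps $\mathbb C_+$ onto the unit disc. Choose $q\in(0,1)$ with $|\zeta|\le q$ on $I$. For $m\ge1$, $\zeta^m-1$ is the Laplace transform of a function $\ell_m$, equal to $e^{-t}$ times a polynomial. On the imaginary axis, both $\zeta^m-1$ and its derivative are bounded by $2m/|1+\alpha|$. Plancherel's theorem yields

$$\|\ell_m\|_{L^1}\le\|(1+t)\ell_m\|_{L^2}\le Cm .$$

With $\mathbf d=\mathbf d(\mu,\sigma)$, it follows that

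$$\Big|\int\zeta^m\,d(\mu-\sigma)\Big|\le\min(Cm\,\mathbf d,\,2q^m)\le Cm\,\mathbf d^{1-\delta}q^{\delta m}.$$

Take $K=\{|\zeta|\le q^{\delta/2}\}$ and expand $f=\sum f_m\zeta^m$. Cauchy's estimate gives $|f_m|\le q^{-\delta m/2}\max_K|f|$, and we sum over $m$. □

**Proposition 3.3.** *For $\sigma\in\mathcal P$, let $\varepsilon(\sigma)$ be the norm on $H$ of the bilinear form $\int b_\alpha\,d(\mu-\sigma)$. For each $\delta\in(0,1)$,*

$$\|u_\sigma-u_\mu\|^2\le\mathcal R(\sigma)\le C\varepsilon(\sigma)^2\le C\,\mathbf d(\mu,\sigma)^{2-\delta}.$$

*Proof.* Let $v=u_\sigma-u_\mu$. The optimality of $u_\mu$ gives $a_\mu(u_\mu,v)\ge0$, so $\mathcal R(\sigma)\ge a_\mu(v,v)\ge\|v\|^2$. Since $\mathcal J_\sigma(u_\sigma)\le\mathcal J_\sigma(u_\mu)$, we also have

$$\mathcal R(\sigma)\le\frac1{C_F}\int b_\alpha(u_\sigma+u_\mu,v)\,d(\mu-\sigma)\le C\varepsilon(\sigma)\|v\|\le C\varepsilon(\sigma)\mathcal R(\sigma)^{1/2}.$$

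The last inequality of the statement follows from Lemmas 3.1 and 3.2. □

### 3.2. The entrance angle

For $f\in L^{5/2}(D)$, let $Gf\in H$ be defined by $\langle Gf,w\rangle=\int_Dfw$ for all $w\in H$. The local $W^{2,p}$ estimates [8, Chapter 9] and Sobolev's embedding give

$$\|Gf\|_{C^{1,1/5}(\overline\Omega)}\le C\|f\|_{L^{5/2}(D)} \tag{3.4}$$

for each open square $\Omega$ whose closure lies in $D$.

Under (S), (3.4) also holds for $\Omega=D_r:=D\cap(-r,r)^2$ with $r$ small. Indeed, the even extension of $Gf$ in $z$ solves Poisson's equation near the origin and vanishes on the $C^2$ curve $x=\psi(|z|)$. We fix such an $r\le1$, with $|\psi(z)|\le z/2$ on $[0,r]$.

**Lemma 3.4.** *For each $\sigma\in\mathcal P$, we have $u_\sigma=Gf_\sigma$ with $\|f_\sigma\|_{L^{5/2}(D)}\le C$. The constant can be chosen uniformly for $C_F\ge1$.*

*Proof.* Write $u=u_\sigma$ and

$$f=\frac{\mathcal J_\sigma(u)}{\mathcal V}-\frac1{C_F}\int W_\alpha u\,d\sigma(\alpha).$$

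This function is bounded in $L^{5/2}(D)$ by (3.2). In the free case, the Euler–Lagrange equation is $u=Gf$.

In the constrained case, we recall the proof of the Lewy–Stampacchia inequality (compare [6, Theorem 3.9]). For $w\ge0$, comparison of $u$ with a multiple of $w$ in $\mathcal A$ gives $\langle u,w\rangle\ge\int fw$, and equality holds for $w=u$. We apply this to $(u-sw)^+=u-\min(u,sw)$, with $s>0$, and we obtain

$$s\int_{\{u>sw\}}\nabla u\cdot\nabla w\le\langle u,\min(u,sw)\rangle\le\int f\min(u,sw)\le s\int f^+w .$$

Dividing by $s$ and letting $s\to0$, we find $\int fw\le\langle u,w\rangle\le\int f^+w$. Thus $|\langle u,w\rangle|\le\int|f||w|$ for all $w\in H$, and the claim follows by duality. □

Under (S), we may therefore define

$$\kappa=\partial_xu_\mu(0,0).$$

This is the slope of the waterline at the stem, that is, the tangent of half the entrance angle. The $W^{2,5/4-\varepsilon}$ regularity of [13, Theorem 3.7] would not be enough to define it.

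**Proposition 3.5.** *Assume (S), and fix $\mu$ and $\mathcal V$. Then $\kappa>0$ for $C_F$ large enough. In the free case, the values of $C_F$ for which $\kappa=0$ form a finite set, possibly empty, or a sequence tending to $0$.*

*Proof.* The function $v_0=G1$ is positive in $D$. Hopf's lemma, applied to its even extension, gives $\partial_xv_0(0,0)>0$. The function $u_\infty=\mathcal Vv_0/\int v_0$ belongs to $\mathcal A$ and is orthogonal in $H$ to the functions with zero mean. Hence

$$\|u_\mu-u_\infty\|^2=\|u_\mu\|^2-\|u_\infty\|^2\le\mathcal J_\mu(u_\infty)-\|u_\infty\|^2\le C/C_F,$$

with $C$ independent of $C_F$. By Lemma 3.4, (3.4) and Ascoli's theorem, $u_\mu\to u_\infty$ in $C^1(\overline{D_r})$ as $C_F\to\infty$. This proves the first claim.

In the free case, put $s=1/C_F$ and $W=\int W_\alpha\,d\mu$. The operator $GW$ is bounded, symmetric and nonnegative on $H$. So $v_s=(\mathrm{Id}+sGW)^{-1}v_0$ is analytic in $s$ in a neighborhood of $[0,\infty)$, and $u_\mu$ is a positive multiple of $v_s$. Since $v_s=G(1-sWv_s)$, (3.2) and (3.4) show that $\partial_xv_s(0,0)$ is analytic as well. It does not vanish at $s=0$, so its zeros have no accumulation point in $[0,\infty)$. □

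### 3.3. The lower bound

The next lemma describes the wave term near the stem. It is essential that the remainder is controlled for complex $\alpha$.

**Lemma 3.6.** *Assume (S), and let $K\subset\mathbb C_+$ be compact. For $\alpha\in K$, $t\ge0$ and $z>0$ with $(1+t)z\le r^2/36$, we have*

$$\Big|\sqrt z\,(\partial_xW_\alpha u_\mu)\big(z+2\sqrt{tz},\,z\big)-\frac{4\kappa}\pi\int_0^t\frac{\alpha^2e^{-\alpha s}}{\sqrt{t-s}}\,ds\Big|\le C\big((1+t)z\big)^{1/10}. \tag{3.5}$$

*Proof.* Write $u=u_\mu$, $x=z+2\sqrt{tz}$ and $\varrho=\sqrt{(1+t)z}$. Then $x\le3\varrho\le r/2$.

*Step 1: reduction to a homogeneous kernel.* Let $M$ be as in the proof of Lemma 3.1. For real $\xi$ with $|\xi|\ge M$, we have $\xi^4/\sqrt{\xi^2-\alpha^2}=|\xi|^3+O(|\xi|)$. By (3.3), the contribution of the term $O(|\xi|)$ to $\partial_xW_\alpha u$ is at most

$$C\int_{|\xi|\ge M}A(\xi)e^{-c\xi^2z}d\xi\le Cz^{-1/4}.$$

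The integrals over bounded paths are $O(1)$. Since $i\xi T_u=T_{\partial_xu}$, we obtain

$$\partial_xW_\alpha u(x,z)=\frac4\pi\int_\Pi\partial_xu(x',z')\,Q(x-x',z+z')\,dx'dz'+O(z^{-1/4}), \tag{3.6}$$

where

$$Q(X,Z)=\int_{\mathbb R}|\xi|^3e^{i\xi X-\xi^2Z/\alpha}d\xi=Z^{-2}Q(X/\sqrt Z,1).$$

The function $|\xi|^3e^{-\xi^2/\alpha}$ is integrable and its fourth derivative is a finite measure, uniformly for $\alpha\in K$. Consequently,

$$|Q(X,Z)|\le C(X^2+Z)^{-2}.$$

*Step 2: we replace $\partial_xu$ by $\kappa\mathbf 1_{\{x'>z\}}$ in (3.6).* Outside $(-r,r)\times(0,r)$, the kernel is at most $C(1+x'^2+z')^{-2}$, so this region produces an error $O(1)$. Inside, Lemma 3.4, (3.4) and (S) give

$$|\partial_xu(x',z')-\kappa\mathbf 1_{\{x'>z\}}|\le C(|x'|+z')^{1/5}+|\kappa|\,\mathbf 1_{\{|x'|\le z+Cz'^2\}} .$$

The second term contributes at most $C\int_0^r(z+z'^2)(z+z')^{-2}dz'\le C$. For the first one, we use

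$$|x'|+z'\le3\varrho+2\big((x-x')^2+z+z'\big)^{1/2}$$

and

$$\int_{\mathbb R}\int_0^\infty(X^2+z+z')^{-2+\beta/2}\,dz'dX=C_\beta\,z^{(\beta-1)/2}\qquad(\beta=0,\ 1/5).$$

It contributes at most $C\varrho^{1/5}z^{-1/2}$. After multiplication by $\sqrt z$, all the errors of Steps 1 and 2 are $O(\varrho^{1/5})$.

*Step 3: the main term.* The primitive of $Q(\cdot,Z)$ which vanishes at $-\infty$ is $2\int_0^\infty\xi^2\sin(\xi X)e^{-\xi^2Z/\alpha}d\xi$. Integrating over $Z>z$, we find

$$\int_0^\infty\!\!\int_z^\infty Q(x-x',z+z')\,dx'dz'=2\alpha S(2\sqrt{tz}),\qquad S(X)=\int_0^\infty\sin(\xi X)e^{-\xi^2z/\alpha}d\xi .$$

An integration by parts shows that $S'=\frac\alpha{2z}(1-XS)$, and $S(0)=0$. Therefore

$$S(X)=\frac\alpha{2z}\int_0^Xe^{-\alpha(X^2-y^2)/(4z)}dy .$$

The substitution $y=2\sqrt{z(t-s)}$ gives

$$2\alpha S(2\sqrt{tz})=\frac1{\sqrt z}\int_0^t\frac{\alpha^2e^{-\alpha s}}{\sqrt{t-s}}\,ds,$$

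and (3.5) follows. □

For $\sigma\in\mathcal P$, we introduce the residual

$$F_\sigma=\int W_\alpha u_\mu\,d(\mu-\sigma)(\alpha).$$

**Lemma 3.7.** *Let $\delta\in(0,1)$, $\eta\in(0,1]$ and $\|u_\sigma-u_\mu\|\le\eta$. Let $\Sigma=(x,x+s)\times(z,z+s)$ be a square contained in $D$, with $0<s\le\min(z,1)$. In the constrained case, assume that $u_\mu$ and $u_\sigma$ are positive in $\Sigma$. Then*

$$|\partial_xF_\sigma(x,z)|\le Cs^{-3}\eta^{1-\delta}.$$

*Proof.* If $w\in C_c^\infty(\Sigma)$ has zero mean, then $a_\mu(u_\mu,w)=a_\sigma(u_\sigma,w)=0$. Hence

$$\Big|\int F_\sigma w\Big|=C_F\,|a_\sigma(u_\sigma-u_\mu,w)|\le C\eta\|w\|. \tag{3.7}$$

Choose an integer $m\ge1$ with $3/(m+3)\le\delta$. Choose $\varphi\in C_c^\infty((0,1)^2)$ with integral $1$ and with vanishing moments of orders $1,\dots,m-1$. For $0<\tau\le s$, set $\varphi_\tau=\tau^{-2}\varphi((\cdot-(x,z))/\tau)$. Taylor's formula and (3.2) give

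$$\Big|\partial_xF_\sigma(x,z)-\int\varphi_\tau\,\partial_xF_\sigma\Big|\le C\tau^ms^{-m-3}.$$

By (3.7) with $w=\partial_x\varphi_\tau$, the integral has modulus at most $C\eta\tau^{-3}$. We take $\tau=s\eta^{1/(m+3)}$. □

**Theorem 3.8.** *Assume (S) and $\kappa\ne0$. For each $\delta\in(0,1)$ and all $\sigma\in\mathcal P$,*

$$c\,\mathbf d(\mu,\sigma)^{2+\delta}\le\|u_\sigma-u_\mu\|^2\le\mathcal R(\sigma)\le C\,\mathbf d(\mu,\sigma)^{2-\delta}.$$

*In particular, no other measure in $\mathcal P$ has the same optimal hull as $\mu$.*

*Proof.* By Proposition 3.3, only the first inequality remains. We may assume that $\mathbf d=\mathbf d(\mu,\sigma)>0$. Since $\mathbf d\le1$, we may also assume that $\|u_\sigma-u_\mu\|<\eta_0$ for a fixed small $\eta_0\le1$. Let $\eta$ be any number with $\|u_\sigma-u_\mu\|<\eta\le\eta_0$.

In the constrained case we have $\kappa>0$, and we reduce $r$ so that $\partial_xu_\mu\ge\kappa/2$ in $D_r$. By Lemma 3.4, (3.4) and Ascoli's theorem, $\partial_xu_\sigma>0$ in $D_r$ if $\eta_0$ is small. Both hulls are then positive in $D_r$.

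We set

$$\ell(t)=\int e^{-t\alpha}d(\mu-\sigma)(\alpha),\qquad \Phi(t)=\int_0^t\frac{\ell''(s)}{\sqrt{t-s}}\,ds .$$

Let $(1+t)z\le r^2/36$ and $x=z+2\sqrt{tz}$. The square $(x,x+z)\times(z,2z)$ lies in $D_r$, so Lemma 3.7 applies with $s=z$. The difference estimated in (3.5) is holomorphic in $\alpha$, and its integral against $\mu-\sigma$ is $\sqrt z\,\partial_xF_\sigma(x,z)-4\kappa\Phi(t)/\pi$. We bound this integral by Lemmas 3.2 and 3.6. As $\kappa\neq0$, we get

$$|\Phi(t)|\le Cz^{-5/2}\eta^{1-\delta}+C\big((1+t)z\big)^{1/10}\mathbf d^{1-\delta}. \tag{3.8}$$

Next, we recover $\ell$ from $\Phi$. Abel's identity reads

$$\int_0^t\frac{\Phi(s)}{\sqrt{t-s}}\,ds=\pi\big(\ell'(t)-\ell'(0)\big).$$

Let $t_1>0$ and $\Phi^*=\max_{[0,t_1]}|\Phi|$. Then $|\ell'(t)-\ell'(t_1)|\le2\sqrt{t_1}\,\Phi^*$ on $[0,t_1]$. Moreover, $|\ell(t)|\le e^{-\alpha_-t}$ and $|\ell'(t)|\le\alpha_+e^{-\alpha_-t}$ for all $t\ge0$. Integrating backwards from $t_1$, we find

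$$\mathbf d=\sup|\ell|\le(1+\alpha_+t_1)e^{-\alpha_-t_1}+2t_1^{3/2}\Phi^* .$$

We choose $t_1=C_0\log(2/\mathbf d)$, with $C_0$ so large that the first term is at most $\mathbf d/2$. Then $\mathbf d\le4t_1^{3/2}\Phi^*$.

Now take $z=c_0\mathbf d^{20\delta}$. Every fixed power of $1+t_1$ is $O(\mathbf d^{-\delta})$. So for $c_0$ small we have $(1+t_1)z\le r^2/36$, and (3.8) gives

$$\mathbf d\le Cc_0^{-5/2}\,\mathbf d^{-51\delta}\eta^{1-\delta}+Cc_0^{1/10}\,\mathbf d,$$

with $C$ independent of $c_0$. For $c_0$ small, the last term is absorbed by the left-hand side. Thus $\eta\ge c\,\mathbf d^{(1+51\delta)/(1-\delta)}$. We let $\eta$ decrease to $\|u_\sigma-u_\mu\|$. As $\delta$ is arbitrary, the theorem is proved. □

## 4. Optimal design speeds for a hull with a stem

### 4.1. General distributions

To positive numbers $\alpha_1,\dots,\alpha_N$ we associate the Blaschke product

$$B(\alpha)=\prod_{j=1}^N\frac{\alpha-\alpha_j}{\alpha+\alpha_j}.$$

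It satisfies $|B|<1$ in $\mathbb C_+$ and $|B|=1$ on the imaginary axis. We define

$$Z_N(\mu)=\inf_{\alpha_1,\dots,\alpha_N>0}\int B^2\,d\mu .$$

The quadrature rule in the next lemma is classical [3, 11]. We include its construction because we need the sign of the weights.

**Lemma 4.1.** *Assume that $\mu$ has infinite support. For each $\delta\in(0,1)$ and all $N\geq1$,*

$$c\,Z_N(\mu)^{1+\delta}\le\inf_{\sigma\in\mathcal P_N}\mathbf d(\mu,\sigma)\le2Z_N(\mu).$$

*Proof.* Given $\sigma\in\mathcal P_N$, choose $B$ vanishing on its support. Then $Z_N(\mu)\le\int B^2d(\mu-\sigma)$, and Lemma 3.2 gives the lower bound.

Moving a node which lies outside $I$ to the nearest endpoint does not increase $|B|$ on $I$. So $Z_N(\mu)$ is attained, with nodes in $I$.

These nodes are distinct. Indeed, if a double node $\beta$ is replaced by $\beta e^{\theta}$ and $\beta e^{-\theta}$, the product of the two factors becomes

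$$\frac{\alpha^2+\beta^2-2s\alpha\beta}{\alpha^2+\beta^2+2s\alpha\beta},\qquad s=\cosh\theta .$$

At $s=1$, this expression is positive for $\alpha\ne\beta$ and has a negative derivative in $s$. Since $\mu$ has infinite support, $\int B^2d\mu$ would decrease.

Differentiation with respect to each node gives

$$\int B(\alpha)^2\frac{\alpha}{\alpha^2-\alpha_j^2}\,d\mu(\alpha)=0,\qquad j=1,\dots,N. \tag{4.1}$$

Let $f(w)=e^{-tw}$ with $t\ge0$, and let $\alpha>0$ be different from the nodes. The residues in $\mathbb C_+$ of

$$w\mapsto\frac{f(w)}{B(w)^2}\,\frac{2\alpha}{w^2-\alpha^2}$$

add up to $\frac1\pi\int_{\mathbb R}f(iy)B(iy)^{-2}\frac{\alpha\,dy}{\alpha^2+y^2}$, which has modulus at most $1$. Let $\gamma_j$ be the residue of $f/B^2$ at $\alpha_j$. Multiplying by $B(\alpha)^2$, we obtain

$$\Big|f(\alpha)-\sum_j\frac{f(\alpha_j)}{B'(\alpha_j)^2}\,\frac{4\alpha\alpha_jB(\alpha)^2}{(\alpha^2-\alpha_j^2)^2}-\sum_j\gamma_j\frac{2\alpha B(\alpha)^2}{\alpha^2-\alpha_j^2}\Big|\le B(\alpha)^2 .$$

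By continuity, this also holds at the nodes. We integrate against $\mu$. The last sum disappears by (4.1), and we find

$$\Big|\int f\,d\mu-\sum_jc_jf(\alpha_j)\Big|\le Z_N(\mu),\qquad c_j=\frac{4\alpha_j}{B'(\alpha_j)^2}\int\frac{\alpha B(\alpha)^2}{(\alpha^2-\alpha_j^2)^2}\,d\mu(\alpha)>0. \tag{4.2}$$

For $t=0$, this gives $|1-\sum c_j|\le Z_N(\mu)$. So the probability measure $\sigma$ with nodes $\alpha_j$ and weights $c_j/\sum_i c_i$ satisfies $\mathbf d(\mu,\sigma)\le2Z_N(\mu)$. □

**Theorem 4.2.** *Assume (S) and $\kappa\ne0$, and let $\mu$ have infinite support. For each $\delta\in(0,1)$ and all $N\ge1$,*

$$c\,Z_N(\mu)^{2+\delta}\le E_N\le C\,Z_N(\mu)^{2-\delta}.$$

*The upper bound needs neither (S) nor $\kappa\neq0$. It is achieved by the normalized rule (4.2), which does not depend on $D$, $\mathcal V$ or $C_F$.*

*Proof.* Combine Lemma 4.1 with Theorem 3.8 for the lower bound, and with Proposition 3.3 for the upper bound. □

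### 4.2. Distributions with a density

Let $k=\nu_{\min}/\nu_{\max}$ and let $\omega$ be as in (1.1). We use Zolotarev's theorem for two symmetric intervals (see [1, Section 3]) in the following form:

$$Z_N^*:=\min_{\alpha_1,\dots,\alpha_N>0}\ \max_{[\nu_{\min},\nu_{\max}]}B^2\qquad\text{satisfies}\qquad (Z_N^*)^{1/N}\to e^{-\omega/2}.$$

**Lemma 4.3.** *Under (P), we have $Z_N(\mu)^{1/N}\to e^{-\omega/2}$.*

*Proof.* Clearly $Z_N(\mu)\le Z_N^*$. Conversely, write $B=p/q$ with $q=\prod(\alpha+\alpha_j)$. Let $J\subset[\nu_{\min},\nu_{\max}]$ be an interval of length $(\nu_{\max}-\nu_{\min})/N$ which contains a maximum point of $B^2$ on $[\nu_{\min},\nu_{\max}]$. Since $|q'/q|\le N/\nu_{\min}$, the function $q$ varies on $J$ by a bounded factor. An expansion in Legendre polynomials gives

$$\max_Jp^2\le\frac{(N+1)^2}{|J|}\int_Jp^2 .$$

Hence $\int B^2d\mu\ge cN^{-3}Z_N^*$. □

Theorem 4.2 and Lemma 4.3 give the result announced in (1.1).

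**Theorem 4.4.** *Assume (S), (P) and $\kappa\ne0$. Then*

$$\lim_{N\to\infty}\frac1N\log\frac1{E_N}=\omega .$$

*Consequently, the least number of design speeds for which the loss can be made smaller than $\epsilon$ is equivalent to $\omega^{-1}\log(1/\epsilon)$ as $\epsilon\to0$.*

**Remark 4.1.** For a wide range of speeds, $\omega$ is close to $\pi^2/\log(2V_{\max}/V_{\min})$. For the Froude numbers $[0.2,1]$ used in [13, Section 3.3], we have $k=1/25$ and $\omega\approx4.29$. Under the assumptions of Theorem 4.4, the best possible asymptotic gain is then a factor of about $73$ per design speed.

Theorem 3.8 also gives the order of the rule used in [13].

**Corollary 4.5.** *Assume (S), (P) and $\kappa\ne0$, and let the density $p$ of $\mu$ belong to $C^2([\nu_{\min},\nu_{\max}])$. Let $\sigma_N$ be given by the trapezoidal rule with $N$ equidistant nodes, the weights being normalized. Then $\mathcal R(\sigma_N)=N^{-4+o(1)}$.*

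*Proof.* Let $\tau$ be the step. The second derivative in $\alpha$ of $p(\alpha)e^{-t\alpha}$ is bounded uniformly in $t\ge0$, so $\mathbf d(\mu,\sigma_N)\le C\tau^2$. For fixed $t$, the Euler–Maclaurin formula gives

$$\frac{12}{\tau^2}\int e^{-t\alpha}d(\sigma_N-\mu)\to\Big[(p'-tp)e^{-t\alpha}\Big]_{\nu_{\min}}^{\nu_{\max}}-\Big[p'\Big]_{\nu_{\min}}^{\nu_{\max}}\int e^{-t\alpha}d\mu .$$

As $t\to\infty$, this limit equals $(tp(\nu_{\min})+O(1))e^{-t\nu_{\min}}$, so it is nonzero for some $t$. Thus $\mathbf d(\mu,\sigma_N)\ge c\tau^2$ for large $N$, and we apply Theorem 3.8. □

## 5. Arbitrary supports and submerged hulls

### 5.1. A lower bound without a stem

The proof below uses two facts from the classical theory, both recalled in [6, Section 3.4]. The elementary waves solve a heat equation, and, as Krein observed, the analyticity of $T_u$ prevents a bounded hull from being waveless.

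**Theorem 5.1.** *Assume (P). For every $D$ as in Section 2.1 and every $C_F>0$, we have $E_N\ge\exp(-CN\log N)$ for all $N\ge2$.*

*Proof.* Let $\sigma\in\mathcal P_N$ be supported in $\{\alpha_1,\dots,\alpha_N\}\subset I$. Fix a closed square in $D$ on which $u_\mu>0$. If $\|u_\sigma-u_\mu\|$ is small, then $u_\sigma>0$ on this square, by Lemma 3.4, (3.4) and Ascoli's theorem. Lemma 3.7 then gives

$$|\partial_xF_\sigma|\le C\|u_\sigma-u_\mu\|^{1/2}$$

on a fixed smaller square. If $\|u_\sigma-u_\mu\|$ is not small, the same bound follows from (3.2).

By (3.1), $F_\sigma$ is holomorphic in $(x,z)\in\mathbb C\times\mathbb C_+$, with local bounds independent of $\sigma$. We apply the two-constants theorem first in $x$ and then in $z$. Together with Proposition 3.3, this yields $\theta>0$, independent of $\sigma$ and $N$, such that

$$|\partial_xF_\sigma|\le C\,\mathcal R(\sigma)^\theta$$

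on a fixed complex neighborhood of $\overline D+(0,1)$.

Consider the operator and the number

$$L=-\partial_x^2\prod_{j=1}^N\big(\partial_z-\alpha_j^{-1}\partial_x^2\big)^2,\qquad Y=\int_Du_\mu(x,z)\,(LF_\sigma)(x,z+1)\,dxdz .$$

Cauchy's estimates give $|Y|\le C^N(4N+1)!\,\mathcal R(\sigma)^\theta$.

On the other hand, $L$ multiplies $e^{\pm i\xi x-\xi^2z/\alpha}$ by $\xi^{4N+2}\prod_j(\alpha^{-1}-\alpha_j^{-1})^2$. This factor vanishes on the support of $\sigma$, so

$$Y=\frac8\pi\int\prod_{j=1}^N\Big(\frac1\alpha-\frac1{\alpha_j}\Big)^2\int_\alpha^\infty|T_{u_\mu}(\xi,\alpha)|^2e^{-\xi^2/\alpha}\frac{\xi^{4N+6}\,d\xi}{\sqrt{\xi^2-\alpha^2}}\,d\mu(\alpha).$$

The function $T_{u_\mu}(\cdot,\alpha)$ is entire and equals $\mathcal V$ at $\xi=0$. So the integral of its squared modulus over $[\alpha_++1,\alpha_++2]$ is positive. This integral is continuous in $\alpha$, hence bounded away from zero on $I$. The product is at least $c^NB(\alpha)^2$ on $I$. Therefore

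$$c^NZ_N(\mu)\le C^N(4N+1)!\,\mathcal R(\sigma)^\theta,$$

and Lemma 4.3 concludes the proof. □

### 5.2. Submerged supports

The last result shows that the order in Theorem 5.1 is optimal, and that Theorem 4.4 fails for supports which stay away from the surface.

**Theorem 5.2.** *Assume that $\overline D\subset\Pi$. Then $E_N\le(C/N)^N$ for all $N\geq1$. If (P) also holds, then for large $N$,*

$$cN\log N\le\log(1/E_N)\le CN\log N .$$

*Proof.* Put $X=x-x'$ and $Z=z+z'$. On $D\times D$, both are bounded and $Z\ge c$. After the substitution $\xi^2=\alpha(\alpha+s)$ in (3.1), the kernel of $b_\alpha$ is

$$k_\alpha=\int_0^\infty\frac{\Psi(\alpha,s)\,ds}{\sqrt{s(s+\alpha)}},\qquad \Psi=\frac4\pi\,\alpha^2(\alpha+s)^2\cos\big(X\sqrt{\alpha(\alpha+s)}\big)\,e^{-(\alpha+s)Z}.$$

The function $\Psi$ is entire in $(\alpha,s)$. Let $n$ be a large integer. We claim that, for $\alpha\in I$,

$$k_\alpha=f_1(\alpha)+f_2(\alpha)\log\alpha, \tag{5.1}$$

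where $f_1,f_2$ are holomorphic and bounded by $e^{Cn}$ in the disc $|\alpha|<n/2$, uniformly on $D\times D$.

For $\alpha$ in this disc and real $s\ge n$, we have $|\Psi|\le e^{Cn-cs}$. So the integral over $[n,\infty)$ can be included in $f_1$.

For complex $s$ with $|s|\le2n$, we have $|\Psi|\le e^{Cn}$. Hence $\Psi=\sum_m\Psi_m(\alpha)s^m$ with $|\Psi_m|\le e^{Cn}(2n)^{-m}$. The integrals $S_m=\int_0^ns^m(s(s+\alpha))^{-1/2}ds$ satisfy

$$S_0=2\log(\sqrt n+\sqrt{n+\alpha})-\log\alpha,\qquad mS_m=n^{m-1}\sqrt{n(n+\alpha)}-(m-\tfrac12)\,\alpha S_{m-1}.$$

By induction, $S_m=p_m+q_m\log\alpha$, where $p_m,q_m$ are holomorphic and bounded by $Cn^{m+1}$ in the disc. Summing over $m$ proves (5.1).

We truncate the Taylor series of $f_1$ and $f_2$ at degree $n-1$. On $I$, the kernel is then within $(C/n)^n$ of the span of the $2n$ functions $\alpha^j$ and $\alpha^j\log\alpha$, $0\le j<n$. One of them is constant. So by Carathéodory's theorem, some $\sigma\in\mathcal P_{2n}$ gives all of them the same integrals as $\mu$.

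For this measure, $\varepsilon(\sigma)\le(C/n)^n$, and Proposition 3.3 gives $E_{2n}\le(C/n)^{2n}$. Taking $n=\lfloor N/2\rfloor$ and enlarging $C$, we obtain the first claim. The second one follows from Theorem 5.1. □

**Remark 5.1.** The constants $c,C$ in this paper are not explicit, and we have not verified that $\kappa\ne0$ for the particular value $C_F=0.01$ used in [13]. If (S) and (P) hold but $\kappa=0$, our results give only $e^{-CN\log N}\le E_N\le e^{-(\omega+o(1))N}$. Our lower bounds do not cover the problem of [13, Section 5], where the support is also optimized.
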